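\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\obs}{ObsDiam}
\DeclareMathOperator{\obsc}{ObsCRad}
\DeclareMathOperator{\crad}{CRad}
\newcommand{\obin}{\mathop{\mathrm{Obs}L^p\text{-}\mathrm{Var}}\nolimits}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title[A short proof of concentration into $\R$-trees]
{A short proof of Funano's concentration theorems for $1$-Lipschitz maps into $\R$-trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{53C23, 60E15}
\keywords{mm-space, observable diameter, observable central radius, observable $L^p$-variation, $\R$-tree}

\begin{abstract}
Funano proved that a sequence of mm-spaces concentrates uniformly over all $\R$-tree screens exactly when it concentrates on the real line. He proved the same for central concentration (of spaces with finite first moment) and for $L^p$-concentration with $p\geq 1$. We give a short proof of all three theorems. The first comes from one equivalence relation on an annulus. The other two follow from it by considering the distance function of a set.
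\end{abstract}

\maketitle

\section{Introduction}

This paper gives a short proof of the main theorems of K.~Funano's paper \cite{funano} on the concentration of $1$-Lipschitz maps into $\R$-trees. By an \emph{mm-space} we mean a complete separable metric space with a nonzero finite Borel measure, whose total mass is arbitrary. A map from an mm-space to a metric space, called the \emph{screen}, can be close to a constant in three senses:
\begin{itemize}
\item[(i)] it sends most of the mass into a small set (concentration);
\item[(ii)] it sends most of the mass near the center of mass of the image measure (central concentration);
\item[(iii)] the distance between the images of two points has small $L^p$-norm ($L^p$-concentration).
\end{itemize}
The worst behavior of a $1$-Lipschitz map in these senses is measured by the observable diameter, the observable central radius, and the observable $L^p$-variation. We recall them in Section 2.

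For real functions the subject goes back to L\'evy and Milman (see \cite{ledoux}, \cite{shioya}). General screens were introduced by Gromov, who left the case of trees as an exercise \cite[Section $3\frac12.32$]{gromov}. Funano solved it for simplicial trees in \cite{funano1}, and then obtained the following three theorems \cite[Theorems 1.1--1.3]{funano}. In each of them, $T$ ranges over all $\R$-trees and limits are taken as $n\to\infty$.

\begin{thm}\label{t1}
For mm-spaces $X_1,X_2,\dots$, these two conditions are equivalent:
\begin{gather}
\obs_{\R}(X_n;-\kappa)\to 0\quad\text{for every }\kappa>0;\\
\sup_T\,\obs_T(X_n;-\kappa)\to 0\quad\text{for every }\kappa>0.
\end{gather}
\end{thm}

The observable central radius is defined for mm-spaces with finite first moment, so the next theorem concerns such spaces.

\begin{thm}\label{t2}
For mm-spaces $X_1,X_2,\dots$ with finite first moments, these two conditions are equivalent:
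\begin{gather}
\obsc_{\R}(X_n;-\kappa)\to 0\quad\text{for every }\kappa>0;\\
\sup_T\,\obsc_T(X_n;-\kappa)\to 0\quad\text{for every }\kappa>0.
\end{gather}
\end{thm}

\begin{thm}\label{t3}
For mm-spaces $X_1,X_2,\dots$ and $1\leq p<\infty$, these two conditions are equivalent:
\begin{gather}
\obin_{\R}(X_n)\to 0;\\
\sup_T\,\obin_T(X_n)\to 0.
\end{gather}
\end{thm}

The proof in \cite{funano} has three stages. It constructs a median of a measure on an $\R$-tree. It then extends Sturm's necessary condition for the center of mass from simplicial trees to $\R$-trees, by approximation in the Wasserstein distance. Finally it compares the median with the center of mass through separation distances.

We need none of these stages. In Section 3 we prove Theorem \ref{t1} by dividing an annulus into small, well separated classes, one of which must carry most of the mass. In Section 4 we show that the other two theorems require no further study of trees. Given the corresponding property of real functions, (i) implies (ii) for every complete CAT(0) screen, and (i) implies (iii) for every screen. Section 5 puts these facts together.

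The closest earlier argument is a second proof of Theorem \ref{t1} in \cite[Section 5]{funano}. From it we take the idea of confining the measure to an annulus and grouping pieces of the annulus by mass; see also \cite[Theorem 3.11]{funano2}. The pieces used there are connected components, which need not be well separated (Remark \ref{r1}). Our pieces come from the standard proof that trees have asymptotic and Nagata dimension at most one (see \cite{roe}, \cite{lang}). With this choice, the lemmas on connected subsets, the case distinction, and the final enlargement in Funano's argument become unnecessary. Section 4 adapts the usual comparison of means and medians of Lipschitz functions (cf.~\cite[Section 1.3]{ledoux}). A finite relative of Theorem \ref{t3} for $p=1$, valid also for planar graphs, is due to Rabinovich \cite{rabinovich}.

\section{Preliminaries}

Throughout, $(X,d_X,\mu)$ is an mm-space, $m:=\mu(X)$, and $\kappa>0$.

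\subsection{Observable diameter and observable $L^p$-variation}

For a $1$-Lipschitz map $f$ from $X$ to a metric space $Y$ and for $0<p<\infty$, set
\begin{align*}
\diam(f_*\mu,m-\kappa)&:=\inf\{\diam f(C)\mid C\subseteq X\text{ Borel},\ \mu(C)\geq m-\kappa\},\\
V_p(f)&:=\Big(\iint_{X\times X}d_Y(f(x),f(y))^p\,d\mu(x)\,d\mu(y)\Big)^{1/p}.
\end{align*}
The first quantity is the usual partial diameter of $f_*\mu$, as one sees by taking preimages of sets and closures of images. The suprema of the two quantities over all such $f$ are the \emph{observable diameter} $\obs_Y(X;-\kappa)$ and the \emph{observable $L^p$-variation} $\obin_Y(X)$. The value $+\infty$ is allowed.

\begin{lem}[{cf.~\cite[Lemma 2.19]{funano1}}]\label{l1}
For $0<p<\infty$,
\[
\obs_{\R}(X;-\kappa)\leq 2(m\kappa)^{-1/p}\obin_{\R}(X).
\]
\end{lem}

\begin{proof}
Let $u:X\to\R$ be $1$-Lipschitz. By Fubini's theorem, some $y\in X$ satisfies $\int|u-u(y)|^p\,d\mu\leq V_p(u)^p/m$. By Chebyshev's inequality, $|u-u(y)|\leq(m\kappa)^{-1/p}V_p(u)$ outside a set of measure at most $\kappa$.
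\end{proof}

\subsection{Basics of $\R$-trees}

An \emph{$\R$-tree} is a complete metric space $T$ in which any two points $z,w$ are joined by a unique geodesic segment $[z,w]$, and every simple path traces such a segment.

Fix $o\in T$ and write $|z|:=d_T(o,z)$. Since geodesics are unique, $[o,z]\cap[o,w]$ is a segment $[o,b]$. Its length is the \emph{Gromov product} $(z|w)$. For all $z,v,w\in T$,
\begin{gather}
d_T(z,w)=|z|+|w|-2(z|w),\label{e1}\\
(z|w)\geq\min\{(z|v),(v|w)\}.\label{e2}
\end{gather}
Indeed, $[z,b]\cup[b,w]$ is a simple path and hence a geodesic, which gives \eqref{e1}. The sets $[o,z]\cap[o,v]$ and $[o,v]\cap[o,w]$ are initial segments of $[o,v]$, and the shorter one lies in $[o,z]\cap[o,w]$. This gives \eqref{e2}.

\subsection{Center of mass and observable central radius}

A geodesic space $Y$ is \emph{CAT(0)} if every constant speed geodesic $\gamma:[0,1]\to Y$ satisfies
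\begin{equation}\label{e3}
d_Y(\gamma_t,w)^2\leq(1-t)\,d_Y(\gamma_0,w)^2+t\,d_Y(\gamma_1,w)^2-t(1-t)\,d_Y(\gamma_0,\gamma_1)^2
\end{equation}
for all $w\in Y$ and $t\in[0,1]$. Every $\R$-tree is a complete CAT(0)-space (see \cite[Sections 2 and 3]{sturm}).

Suppose that $X$ has \emph{finite first moment}, that is, $d_X(x_0,\cdot)$ is integrable for some $x_0\in X$. Let $f$ be a $1$-Lipschitz map from $X$ to a complete CAT(0)-space $Y$, and put $\nu:=f_*\mu$. By \cite[Proposition 4.3]{sturm} there is a unique point $c=c(\nu)\in Y$, the \emph{center of mass}, such that
\begin{equation}\label{e4}
\int_Y\big\{d_Y(z,w)^2-d_Y(c,w)^2\big\}\,d\nu(w)\geq 0\quad\text{for all }z\in Y.
\end{equation}
For $Y=\R$ it is the mean $\frac1m\int f\,d\mu$. Set
\[
\crad(\nu,m-\kappa):=\inf\big\{\rho>0\mid\nu(\{w\mid d_Y(c,w)\leq\rho\})\geq m-\kappa\big\}.
\]
Its supremum over all such $f$ is the \emph{observable central radius} $\obsc_Y(X;-\kappa)$. Like the observable diameter, it is nonincreasing in $\kappa$ and vanishes for $\kappa\geq m$. A ball of radius $\rho$ has diameter at most $2\rho$, so
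\begin{equation}\label{e5}
\obs_{\R}(X;-\kappa)\leq 2\obsc_{\R}(X;-\kappa).
\end{equation}

We need one standard property of the center of mass, and we include its proof.

\begin{lem}[{cf.~\cite[Theorem 6.3]{sturm}}]\label{l2}
In the above setting, every $z\in Y$ satisfies
\[
d_Y(c,z)\leq\frac1m\int_Y d_Y(z,w)\,d\nu(w).
\]
\end{lem}

\begin{proof}
We may assume that $a:=d_Y(c,z)>0$. Let $\gamma$ be the geodesic from $c$ to $z$. By \eqref{e3} and $d_Y(c,w)^2\geq(d_Y(z,w)-a)^2$,
\[
d_Y(\gamma_t,w)^2-d_Y(c,w)^2\leq ta\big\{2d_Y(z,w)-(2-t)a\big\}.
\]
The left side has nonnegative integral by \eqref{e4}. Integrate, divide by $ta$, and let $t\downarrow0$.
\end{proof}

\section{Existence of a large set with small image}

\begin{prop}\label{p1}
For every $\R$-tree $T$ and every $\kappa>0$,
\[
\obs_T(X;-3\kappa)\leq 3\obs_{\R}(X;-\kappa).
\]
\end{prop}

\begin{proof}
We may assume that $m>3\kappa$. Let $f:X\to T$ be $1$-Lipschitz and let $D>\obs_{\R}(X;-\kappa)$. The function $x\mapsto|f(x)|$ is $1$-Lipschitz, so for some $s$ the closed set
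\[
A:=\{x\in X\mid s\leq|f(x)|\leq s+D\}
\]
has measure at least $m-\kappa$. For $x,y\in A$, write $x\sim y$ if $(f(x)|f(y))\geq s-D/2$. By $(z|z)=|z|$ and \eqref{e2}, this is an equivalence relation. By \eqref{e1},
\begin{align}
x\sim y\ &\Longrightarrow\ d_T(f(x),f(y))\leq 2(s+D)-(2s-D)=3D,\label{e6}\\
x\not\sim y\ &\Longrightarrow\ d_X(x,y)\geq d_T(f(x),f(y))>2s-(2s-D)=D.\label{e7}
\end{align}
By \eqref{e7} the classes are open in $A$. Hence they are Borel and, as $X$ is separable, they form a finite or infinite sequence $A_1,A_2,\dots$. Since $\mu(A)>\kappa$, there is a first index $k$ for which $U:=A_1\cup\dots\cup A_k$ has measure greater than $\kappa$.

The $1$-Lipschitz function $d_X(\cdot,U)$ varies by less than $D$ on some Borel set $E$ with $\mu(E)\geq m-\kappa$. The set $E$ meets $U$, where the function vanishes. Therefore $E$ misses $A\setminus U$, where the function is at least $D$ by \eqref{e7}. Thus each of the three sets
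\[
X\setminus A,\qquad A_1\cup\dots\cup A_{k-1},\qquad A\setminus U
\]
has measure at most $\kappa$, and so $\mu(A_k)\geq m-3\kappa$. Since $\diam f(A_k)\leq3D$ by \eqref{e6}, the proposition follows.
\end{proof}

\begin{rem}\label{r1}
It matters that the classes are determined below the inner radius $s$ of the annulus. The annulus argument in Section 5 of the arXiv version of \cite{funano} uses connected components, and asserts that a path between two of them passes through $o$. However, if two geodesics from $o$ branch at distance $s-\varepsilon>0$, their points at distance $s$ lie in different components and are only $2\varepsilon$ apart. This does not affect Funano's proof by medians.
\end{rem}

\section{From concentration to central and $L^p$-concentration}

Let $Y$ be a metric space, $f:X\to Y$ a $1$-Lipschitz map, and $C\subseteq X$ a nonempty set with $\diam f(C)\leq\delta$. The function $u:=d_X(\cdot,C)$ is $1$-Lipschitz and vanishes on $C$. The triangle inequality gives
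\begin{equation}\label{e8}
d_Y(f(x),f(y))\leq u(x)+\delta+u(y)\quad\text{for all }x,y\in X.
\end{equation}
Both results of this section come from integrating \eqref{e8}.

\begin{prop}\label{p2}
If $X$ has finite first moment, $Y$ is a complete CAT(0)-space, and $0<\kappa<m/2$, then
\[
\obsc_Y(X;-\kappa)\leq\obs_Y(X;-\kappa)+\obsc_{\R}(X;-\kappa).
\]
\end{prop}

\begin{proof}
Let $f:X\to Y$ be $1$-Lipschitz, $\delta>\obs_Y(X;-\kappa)$, and $\rho>\obsc_{\R}(X;-\kappa)$. Choose a Borel set $C$ with $\mu(C)\geq m-\kappa$ and $\diam f(C)\leq\delta$, and let $\bar u$ be the mean of $u=d_X(\cdot,C)$.

The inequality $|u-\bar u|\leq\rho$ fails on a set of measure at most $\kappa<\mu(C)$. It therefore holds at a point of $C$, and so $\bar u\leq\rho$. For every $y\in C$, Lemma \ref{l2} and \eqref{e8} now give
\[
d_Y(c(f_*\mu),f(y))\leq\frac1m\int_X d_Y(f(x),f(y))\,d\mu(x)\leq\bar u+\delta\leq\rho+\delta.
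\]
Hence $\crad(f_*\mu,m-\kappa)\leq\delta+\rho$.
\end{proof}

\begin{prop}\label{p3}
For every metric space $Y$ and $1\leq p<\infty$,
\[
\obin_Y(X)\leq m^{2/p}\obs_Y(X;-m/2)+2\obin_{\R}(X).
\]
\end{prop}

\begin{proof}
Let $f:X\to Y$ be $1$-Lipschitz and $\delta>\obs_Y(X;-m/2)$. Choose a Borel set $C$ with $\mu(C)\geq m/2$ and $\diam f(C)\leq\delta$, and let $u=d_X(\cdot,C)$. Integrating only over the pairs with exactly one point in $C$, we get
\[
V_p(u)^p\geq2\mu(C)\int_X u^p\,d\mu\geq m\int_X u^p\,d\mu.
\]
Minkowski's inequality, applied to \eqref{e8}, then yields
\[
V_p(f)\leq m^{2/p}\delta+2\Big(m\int_X u^p\,d\mu\Big)^{1/p}\leq m^{2/p}\delta+2V_p(u).
\]
These inequalities also hold when the integrals are infinite.
\end{proof}

\section{Proof of the main theorems}

The real line is an $\R$-tree, so in each theorem the second condition implies the first. The converses follow from bounds whose constants depend on neither $X$ nor $T$.

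\begin{proof}[Proof of Theorem \ref{t1}]
Apply Proposition \ref{p1} to $X_n$, with $\kappa/3$ in place of $\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
It suffices to show that
\[
\obsc_T(X;-6\kappa)\leq7\obsc_{\R}(X;-\kappa)
\]
whenever $X$ has finite first moment. If $m\leq6\kappa$, the left side is zero. Otherwise $3\kappa<m/2$, and Propositions \ref{p2} and \ref{p1}, with monotonicity in $\kappa$, give
\begin{align*}
\obsc_T(X;-6\kappa)&\leq\obs_T(X;-3\kappa)+\obsc_{\R}(X;-3\kappa)\\
&\leq3\obs_{\R}(X;-\kappa)+\obsc_{\R}(X;-\kappa).
\end{align*}
Now use \eqref{e5}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
Proposition \ref{p1} and Lemma \ref{l1}, both with $\kappa=m/6$, give
\[
m^{2/p}\obs_T(X;-m/2)\leq6^{1+1/p}\obin_{\R}(X).
\]
Proposition \ref{p3} then shows that
\begin{equation}\label{e9}
\obin_T(X)\leq(2+6^{1+1/p})\obin_{\R}(X),
\end{equation}
which proves the theorem.
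\end{proof}

\begin{rem}
We have not optimized the constants, and the one in \eqref{e9} is larger than that of \cite[Proposition 5.7]{funano}. On the other hand, the argument extends Theorem \ref{t3} to $0<p<1$. In that range, subadditivity of $t\mapsto t^p$ replaces Minkowski's inequality in Proposition \ref{p3} and gives $V_p(f)^p\leq m^2\delta^p+2V_p(u)^p$. Consequently
\[
\obin_T(X)^p\leq(2+6^{1+p})\obin_{\R}(X)^p.
\]
\end{rem}

\end{document}
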